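# VALUE ITERATION FOR THE AVERAGE COST PROBLEM AT THE RATE OF A SINGLE OPTIMAL POLICY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markovian decision problems with costs in $[0,1]$, an optimal average cost that is independent of the initial state, and a given reference state that can be reached from all states. We give a value iteration method, with no stepsize or other parameter, that computes an $\epsilon$-optimal policy together with bounds that certify it. If one policy attaining the minimum in Bellman's equation reaches the reference state in expected time at most $H$ from every state, the method needs $O(H\log(1/\epsilon))$ iterations, however slow the other policies are. Such a policy exists, with $H$ finite, whenever the reference state is recurrent under some optimal stationary policy. Otherwise the bound acquires a term of order $1/\epsilon$. The same bounds hold for Gauss–Seidel and asynchronous implementations. Within a broad class of Jacobi-type methods, the order $H\log(1/\epsilon)$ is optimal for $H\ge2$. Members of this class that update the reference state like any other state, including relative and anchored value iteration started from a constant vector, need $\Omega(1/\epsilon)$ iterations even when $H=1$.

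**Key words.** dynamic programming, average cost, value iteration, stochastic shortest path, complexity

**AMS subject classifications.** 90C40, 49L20, 68Q25

## 1. Introduction.

A Markovian decision problem is given by states $1,\dots,n$, where $n\ge2$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, and one-stage costs $g(i,u)$. We scale the costs to lie in $[0,1]$. The average cost of a stationary policy $\mu$ from state $i$ is

$$J_\mu(i)=\limsup_{k\to\infty}\frac1k E\left\{\sum_{l=0}^{k-1}g\big(x_l,\mu(x_l)\big)\,\Big|\,x_0=i\right\}.$$

State $n$ serves as the reference state. We call $\mu$ *proper* if it reaches $n$ with probability 1 from every state. Except at the end of section 5, our standing hypothesis is the following.

*Assumption 1:* The optimal average cost has the same value $\lambda^*$ for all initial states, and at least one stationary policy is proper.

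This holds, for instance, in every communicating problem, whichever state is labeled $n$. A stationary policy $\mu$ is *$\epsilon$-optimal* if $J_\mu(i)\le\lambda^*+\epsilon$ for all $i$. Let $e=(1,\dots,1)$, let $\operatorname{sp}(h)=\max_i h(i)-\min_i h(i)$, and let $T$ be the mapping with components

$$T_i(h)=\min_{u\in U(i)}\left[g(i,u)+\sum_{j=1}^n p_{ij}(u)h(j)\right]. \tag{1}$$

It is monotone and satisfies $T(h+ce)=T(h)+ce$. Under Assumption 1, Bellman's equation

$$T(h^*)=h^*+\lambda^*e,\qquad h^*(n)=0, \tag{2}$$

has a solution, which need not be unique [Put94].

Bertsekas [Ber98] based a value iteration method on the stochastic shortest path problem that terminates on arrival at $n$ and has stage costs $g(i,u)-\lambda$. Value iteration for that problem, which we call the *SSP iteration*, is

$$h(i):=T_i(h)-\lambda\quad(i\ne n),\qquad h(n)=0. \tag{3}$$

He combined (3) with the update $\lambda:=\lambda+\gamma\big(T_n(h)-\lambda\big)$. He proved geometric convergence, also in Gauss–Seidel form, when $\gamma$ is small enough and $n$ is recurrent under *every* stationary policy. His analysis leaves three questions. How should $\lambda$ be updated if no suitable stepsize is known? Is recurrence under all policies needed? And does the shortest path formulation have an intrinsic advantage over White's relative value iteration [Whi63]? In his experiments the Jacobi forms of the two methods often behaved almost identically. We answer all three questions.

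For a proper policy $\mu$ and $i\neq n$, let $N_\mu(i)$ be the expected time to reach $n$, and let $h_{\mu,\lambda}(i)$ be the expected sum of $g-\lambda$ up to that time. Set $N_\mu(n)=h_{\mu,\lambda}(n)=0$. Write $\lambda_\mu=J_\mu(n)$, and let $\tau_\mu\ge1$ be the mean return time to $n$. The definitions and the renewal reward theorem give

$$h_{\mu,\lambda}=h_{\mu,\lambda'}+(\lambda'-\lambda)N_\mu, \tag{4}$$

$$g\big(n,\mu(n)\big)+\sum_j p_{nj}\big(\mu(n)\big)h_{\mu,\lambda}(j)-\lambda=(\lambda_\mu-\lambda)\tau_\mu. \tag{5}$$

With a proper $\mu$ and a solution $h^*$ of (2) we associate

$$H=\max_i N_\mu(i),\qquad R=\max_i\big[h_{\mu,\lambda^*}(i)-h^*(i)\big]. \tag{6}$$

The number $R\ge0$ is the largest expected loss incurred by following $\mu$ until $n$ is reached. It is zero if $\mu$ attains the minimum in Bellman's equation.

Our method alternates (3) with ordinary value iteration,

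$$y:=T(y)-\lambda e. \tag{7}$$

A *run of length $t$* consists of $t$ iterations with a fixed $\lambda$. We denote the result of a run started at $h$ by $S^t_\lambda(h)$ for (3), and by $V^t_\lambda(h)$ for (7). The method maintains a vector $h$, an interval $[a,b]$, and a stationary policy $\nu$.

*Initialization.* Compute $h=S^t_{-1}(0)$ for $t=1,2,4,\dots$ until $\max_i h(i)<t$. Set $a=0$, $b=1$, $t=1$, and choose $\nu$ arbitrarily.

*Cycle.* Let $w=b-a$ and $\eta=w/4$.

1. Set $h:=S^t_a(h)$.
2. Compute $y=V^t_{(a+b)/2}(h)$.
3. If $y\le h+t\eta e$, set $b:=b-\eta$, update $\nu$ as described below, and set $t:=1$. Otherwise, if $y\ge h-t\eta e$, set $a:=a+\eta$ and $t:=1$. If neither test is passed, set $t:=2t$.

To update $\nu$, let $y^1,\dots,y^t$ be the iterates of step 2, and form the running minimum

$$z(i)=\min_{1\le l\le t}\big[y^l(i)-l\eta\big]. \tag{8}$$

The new $\nu(i)$ is the control that was used to compute $y^l(i)$ for a minimizing $l$.

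We show that $[a,b]$ always contains both $\lambda^*$ and the average cost of $\nu$, and that $b-a\le\epsilon$ after at most

$$80H\left\lceil\log_{4/3}\frac1\epsilon\right\rceil+\frac{128R}{\epsilon} \tag{9}$$

iterations. The method does not know $\mu$ or $h^*$, so (9) holds for all choices of them at once. If $n$ is recurrent under *one* optimal stationary policy, we can take $R=0$. In a communicating problem where any state can be reached from any other in expected time at most $D$, a fastest policy to $n$ has $H\le D$ and $R\le2D$. The bound is then $O(D/\epsilon)$ for every reference state.

The essential point is that $h$ is updated only with values $\lambda\le\lambda^*$. It then stays above $h^*$ no matter how the other policies behave, while comparison with $\mu$ alone brings it down to within $R+O(Hw)$ of $h^*$. From such a vector, $O(H+R/w)$ ordinary iterations locate $\lambda^*$ to within a fraction of $w$. Comparison with a fixed policy is familiar in shortest path problems (see [BeT91], [Tse90], [Bon07]). The tests of step 3 are multistep forms of Odoni's bounds [Odo69], and (8) adapts a construction from nonlinear Perron–Frobenius theory [GaG04].

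The known iteration bounds depend on other quantities. Akian and Gaubert [AkG13] and Akian et al. [AGQ19] transform the problem into a contraction with modulus $1-1/\overline H$, where $\overline H$ is the largest expected time to reach $n$ under *any* policy. In a controlled queue, $\overline H$ can be exponential in the buffer size while $H$ is linear. Anchored (Halpern) value iteration needs $O(\operatorname{sp}(h^*)/\epsilon)$ iterations [LeR25], [ZuC25]. Ordinary value iteration converges geometrically whenever it converges [ScF79], but its initial phase cannot be bounded in terms of $H$.

The closest result is that of Zurek and Chen [ZuC26]. They obtain $O(\kappa\log(1/\epsilon))$ iterations by restarting the anchored method. Here $\kappa$ is the best constant for which the span distance of $h$ from the solutions of Bellman's equation is at most $\kappa\operatorname{sp}(T(h)-h)$. They bound $\kappa$ by a mixing time uniform over all policies, and also in terms of a hitting time when some optimal policy is irreducible.

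However, $\kappa$ is not bounded by any function of $H$. Take two states. State 2 is absorbing and cost-free, and at state 1 one may stay at cost $2\epsilon$ or move to state 2 at cost 1. Then $H=1$, $R=0$, and $h^*=(1,0)$, while $\kappa\ge1/(2\epsilon)$. An application of $T$ raises $h(1)-h(2)$ by at most $2\epsilon$. Started from zero, relative, damped [Sch71], and anchored value iteration therefore keep the wrong control for about $1/(2\epsilon)$ iterations or more, with or without restarts. A sufficiently small probability of moving from 2 to 1 makes the optimal policy irreducible and changes none of this materially. Conversely, $H$ can be much larger than $\kappa$ when $n$ is rarely visited. Interleaving the two methods achieves the smaller of the two bounds.

Section 2 proves (9), and section 3 carries it over to Gauss–Seidel and asynchronous computation. Section 4 gives lower bounds for Jacobi-type methods. They match (9) for $H\ge2$ and $R\le H-1$, and they show that a special update at the reference state is necessary. Section 5 contains a reduction to discounted problems and a variant for countable state spaces.

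## 2. Convergence analysis.

Fix a proper policy $\mu$ and a solution $h^*$ of (2), and write

$$\phi=h_{\mu,\lambda^*},\qquad N=N_\mu,\qquad \alpha=1-\frac1H.$$

Our estimates of runs all come from one *comparison principle*. Suppose that a run of length $t$ starts at $h$, and that vectors $f^0\ge f^1\ge\dots\ge f^t$ satisfy

$$h\le f^0,\qquad T_i(f^l)-\lambda\le f^{l+1}(i) \tag{10}$$

for all $l<t$ and all components $i$ that the run updates. For an SSP run, suppose also that $f^l(n)\ge0$ for all $l$. Then, by monotonicity, the result of the run is at most $f^t$. The same holds with all inequalities reversed. The ordering of the $f^l$ will be needed only in section 3.

Let $\delta=\lambda^*-\lambda$, and let $m$ and $M$ be the smallest and largest components of $h-h^*$. For SSP runs we always have $h(n)=0$. Taking $f^l=h^*+\min\{0,m+l\delta\}e$ in the reversed principle and using (2), we obtain

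$$S^t_\lambda(h)\ge h^*+\min\{0,m+t\delta\}e\qquad\text{if }\delta\ge0. \tag{11}$$

Similarly, $f^l=h^*+(M+l\delta)e$ and $f^l=h^*+(m+l\delta)e$ yield

$$\begin{aligned}V^t_\lambda(h)&\le h^*+(M+t\delta)e&&\text{if }\delta\le0,\\ V^t_\lambda(h)&\ge h^*+(m+t\delta)e&&\text{if }\delta\ge0.\end{aligned} \tag{12}$$

Now let $0\le\delta\le w\le c$. For $i\ne n$, using the control $\mu(i)$ in (1) and the inequality $N(i)-1\le\alpha N(i)$, we have

$$\begin{aligned}T_i(\phi+cN)-\lambda&\le\phi(i)+c\big(N(i)-1\big)+\delta\\&\le\phi(i)+\big(w+\alpha(c-w)\big)N(i).\end{aligned} \tag{13}$$

The choice $f^l=\phi+\big(w+\alpha^l(c-w)\big)N$ therefore shows that

$$h\le\phi+cN\quad\Longrightarrow\quad S^t_\lambda(h)\le\phi+\big(w+\alpha^t(c-w)\big)N. \tag{14}$$

**PROPOSITION 1.** *Let Assumption 1 hold, let $H$ and $R$ be given by (6) for any proper $\mu$ and any solution $h^*$ of (2), and let $\epsilon\in(0,1)$.*

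(a) *After the initialization, we always have $a\le\lambda^*\le J_\nu(i)\le b$ for all $i$.*

(b) *The total length of the runs performed until $b-a\le\epsilon$ is at most the number (9).*

(c) *Suppose that $R=0$ and that the method continues after reaching $b-a\le\epsilon$. Once the subsequent runs of step 1 have total length at least $H\ln(2/\epsilon)$, we have $h^*\le h\le h^*+2\epsilon He$.*

*Proof.* Part (a) holds initially because the costs lie in $[0,1]$. Consider a cycle, and let $\lambda=(a+b)/2$ and $y^0=h$.

Suppose that the first test is passed. Then $z\le y^t-t\eta e\le y^0$, so $z\le y^l-l\eta e$ for all $l=0,\dots,t$. If $l$ is the minimizing index that defines $\nu(i)$, then

$$\begin{aligned}z(i)&=g\big(i,\nu(i)\big)+\sum_jp_{ij}\big(\nu(i)\big)y^{l-1}(j)-\lambda-l\eta\\&\ge g\big(i,\nu(i)\big)+\sum_jp_{ij}\big(\nu(i)\big)z(j)-\lambda-\eta.\end{aligned} \tag{15}$$

Taking expectations along a trajectory of $\nu$ and summing gives $J_\nu(i)\le\lambda+\eta=b-\eta$.

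Suppose instead that the second test is passed. We must show that $\delta=\lambda^*-\lambda\ge-\eta$, and we may assume $\delta\le0$. At a state where $h-h^*$ is largest, (12) gives $y(i)\le h(i)+t\delta$. The test then forces $\delta\ge-\eta$, that is, $\lambda^*\ge a+\eta$. This proves (a).

The relations (12) also show that $y-h\le(M-m)e$ if $\delta\le0$, and that $y-h\ge-(M-m)e$ if $\delta\ge0$. Hence

$$\text{one of the tests is passed whenever }\operatorname{sp}(h-h^*)\le tw/4. \tag{16}$$

For (b), we begin with the initialization, where $\delta=\lambda^*+1\in[1,2]$. By (4),

$$0\le h_{\mu,-1}=\phi+\delta N\le2N.$$

Applying (14) with $w=c=\delta$ gives $S^t_{-1}(0)\le\phi+\delta N\le2He$. The initialization thus ends with $t\le4H$, after fewer than $8H$ iterations.

Its result $h$ satisfies $h\ge h^*$. Indeed, let $m=-\max_i h^*(i)$. If $m+t\delta<0$, then (11) gives $h(i)\ge t\delta\ge t$ at a state maximizing $h^*$, contrary to the stopping rule. So $m+t\delta\ge0$, and (11) gives the claim. We therefore have

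$$h^*\le h\le\phi+cN \tag{17}$$

with $c=2$.

At each execution of step 1, replace $c$ by

$$c'=\max\big\{2w,\ w+\alpha^t(c-w)\big\}.$$

Since $w$ never increases, we always have $c\ge2w$, and so $c'\le c$. Since $0\le\lambda^*-a\le w$, relations (11) and (14) show that (17) is preserved.

Let *stage $p$* consist of the cycles with $w=w_p=(3/4)^p$, and put

$$t_p=8H+\frac{4R}{w_p}.$$

Call a cycle of stage $p$ a *long failure* if $t\ge t_p$ and neither test is passed. In such a cycle $c'>2w$. Otherwise (17) would give $\operatorname{sp}(h-h^*)\le R+2wH\le tw/4$, contradicting (16). It follows that $\alpha^t(c-w)>w$, and because $t\ge8H$,

$$c'<2\alpha^tc\le c\exp\left(-\frac{t}{2H}\right).$$

Let $P=\lceil\log_{4/3}(1/\epsilon)\rceil$. During stages $0,\dots,P-1$, the number $c$ starts at 2, never increases, and remains at least $2(3/4)^P$. The values of $t$ in all long failures of these stages therefore add up to at most

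$$2HP\ln(4/3)\le HP.$$

In particular, every stage ends.

A stage whose last cycle has run length $t$ uses fewer than $4t$ iterations. If $t<2t_p$, this is less than $8t_p$. If $t\ge2t_p$, the preceding cycle was a long failure with run length $t/2$, and the stage uses fewer than eight times that many iterations. The total is thus at most

$$8H+8\sum_{p=0}^{P-1}t_p+8HP\le80HP+32R\sum_{p=0}^{P-1}(4/3)^p.$$

The last sum is less than $4(4/3)^{P-1}<4/\epsilon$, which proves (b).

For (c), note that $R=0$ and (17) give $h^*\le h\le h^*+2N$ at all times. Once $b-a\le\epsilon$, we may apply (14) with $w=\epsilon$ to each further SSP run. After runs of total length $k$, we obtain $h\le h^*+(\epsilon+2\alpha^k)N$. Finally, $2\alpha^k\le\epsilon$ when $k\ge H\ln(2/\epsilon)$. □

We next show that recurrence under a single optimal policy removes the second term of (9).

**PROPOSITION 2.** *Let Assumption 1 hold, and suppose that $n$ is recurrent under some optimal stationary policy. Then $\mu$ and $h^*$ can be chosen so that $\mu$ is proper and attains the minimum in Bellman's equation. In particular $R=0$, and the method converges geometrically.*

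*Proof.* We use the following theorem of [BeT91]. If a finite stochastic shortest path problem has a proper policy, and every improper stationary policy has infinite cost from some state, then some proper policy is optimal from all states and its cost vector solves that problem's Bellman equation.

The hypothesis holds for stage costs $g-\lambda$ when $\lambda<\lambda^*$, because an improper policy has a recurrent class that excludes $n$, and the average cost on this class is at least $\lambda^*$. As there are finitely many stationary policies, one proper $\mu$ is optimal along a sequence $\lambda\uparrow\lambda^*$. By (4), the limit $h=h_{\mu,\lambda^*}$ satisfies

$$T_i(h)=h(i)+\lambda^*\quad(i\ne n),\qquad h\le h_{\mu',\lambda^*}\quad\text{for all proper }\mu'.$$

Choose $\mu(n)$ to attain the minimum in $T_n(h)$; this does not affect $h$. Then (5) gives

$$T_n(h)-\lambda^*=(\lambda_\mu-\lambda^*)\tau_\mu\ge0.$$

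Now take an optimal stationary policy under which $n$ is recurrent. Let $\mu'$ agree with it on the recurrent class of $n$, and with $\mu$ elsewhere. Then $\mu'$ is proper and $\lambda_{\mu'}=\lambda^*$, so (5) gives $T_n(h)\le T_n(h_{\mu',\lambda^*})\le\lambda^*$. Thus $h$ solves (2), and $\mu$ attains the minimum at every state. □

## 3. Convergence analysis of the Gauss–Seidel and asynchronous versions.

We now allow the updates within a run to be made in any order and with outdated information. In an *asynchronous run of length $t$*, each component $j$ starts with the value $h(j)$, which has *level* 0.

An update of component $i$ assembles a vector $\hat h$ by picking, for each $j$, any value that component $j$ has had during the run. It produces the new value $T_i(\hat h)-\lambda$. The level of this value is $\min\{t,1+l\}$, where $l$ is the least level among the values picked. In an SSP run, component $n$ is always 0 and is ignored in assigning levels. The run ends after finitely many updates and returns a value of level $t$ for each updated component.

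Any $t$ Gauss–Seidel sweeps form such a run, even if the order changes between sweeps. So does a sufficiently long portion of a totally asynchronous computation in the sense of [BeT89], in which every component is updated infinitely often and old values eventually cease to be used. A level can be carried along with each value, so the processors need to coordinate only between runs.

In place of (8), let $z(i)$ be the minimum of

$$\text{value}-\eta\cdot\text{level}$$

over the values computed for component $i$ in step 2. Let $\nu(i)$ be the control used in a minimizing update.

**PROPOSITION 3.** *Proposition 1 remains true, with the same constants, when every run is replaced by an arbitrary asynchronous run of the same length. In particular, (9) bounds the number of sweeps of the Gauss–Seidel version.*

*Proof.* The form of a run entered section 2 only through the comparison principle and (15).

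For the comparison principle, we claim that each value of level $l$ of component $i$ is at most $f^l(i)$. This is true of the initial values. An update of level $l$ uses values of level at least $l-1$. By induction on the updates, and because the vectors $f^l$ are nonincreasing, it has $\hat h\le f^{l-1}$. Relation (10) then proves the claim. The reversed principle follows in the same way.

For (15), suppose that the first test is passed. The returned values have level $t$, so $z\le h$. Hence every value of level $l$ of component $j$, including the initial one, is at least $z(j)+l\eta$. If the update that defines $z(i)$ has level $l$, its argument therefore satisfies $\hat h\ge z+(l-1)\eta e$. This gives (15) with $\hat h$ in place of $y^{l-1}$. □

## 4. Lower bounds.

We consider problems in which all states have the same set of control labels. A *local method* keeps a memory $x^l(i)$ at each state, with values in an arbitrary set. In one iteration it computes $x^{l+1}(i)$ by an arbitrary rule, the same at all states, from the following data:

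- the memory $x^l(i)$ and the entire array $\big(x^l(1),\dots,x^l(n)\big)$;
- for each control $u$, the cost $g(i,u)$ and the distribution of $x^l(j)$ when $j$ is drawn according to $p_{ij}(u)$.

The rule may depend on $l$ and on the number of states, but it is not told the index $i$. After $k$ iterations, the control returned at $i$ is a function of $x^k(i)$ and the array. The initial memories do not depend on the costs or the transition probabilities, and they are equal at all states other than $n$. The method is *blind* if $x^0(n)$ also has this common value.

The Jacobi forms of our method and of the method of [Ber98] are local. Relative, damped, anchored, and discounted value iteration are blind when started from a constant vector. They remain so with adaptive stepsizes, extrapolation, or restarts. A blind method may read $h(n)$ from the array and subtract it everywhere, as relative value iteration does. It cannot update $n$ differently from a state that presents the same data.

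Below, a problem *has parameters* $(H,R)$ if it satisfies Assumption 1 and these values arise in (6) for some $\mu$ and $h^*$.

**PROPOSITION 4.** *Let $\nu$ be the policy returned by a local method after $k\ge1$ iterations.*

(a) *If the method is blind, there is a problem with parameters $(1,0)$, in which $n$ is recurrent under every stationary policy, such that $J_\nu(n)-\lambda^*\ge1/(k+1)$.*

(b) *For every $H>1$, there is a problem with parameters $(H,0)$ such that $J_\nu(n)-\lambda^*\ge(1-1/H)^k$.*

(c) *For every $H\ge2$ and $0<R\le H-1$, there is a problem with parameters $(H,R)$ such that $J_\nu(n)-\lambda^*\ge R/(k+H+1)$.*

*Proof.* In each case we construct two problems that differ by an interchange of two controls at one state, and we show that they generate the same memories. Such arguments are standard for anonymous networks [Ang80], and long paths are used in the value iteration lower bounds of [LeR25].

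(a) The states are $1,\dots,k$ and $n=k+1$, and the controls are $0,1,2$. Control 0 leads from any state to $n$ at cost 1. At $i<k$, controls 1 and 2 lead to $i+1$ at cost 0. At $k$, they act like control 0. At $n$ they have cost 0, one leading to $n$ and the other to state 1. The two problems differ in which is which.

In both problems $\lambda^*=0$, and $h^*(i)=1$ for $i\ne n$ solves (2). The policy that stays at $n$ and uses control 0 elsewhere gives $H=1$ and $R=0$. Every stationary policy returns to $n$.

We claim that for $l\le k$ the arrays $x^l$ are the same in the two problems, and that

$$x^l(i)=x^l(n),\qquad 1\le i\le k-l. \tag{18}$$

This holds for $l=0$ because the method is blind. Suppose that it holds for some $l<k$. Since $x^l(1)=x^l(n)$, state $n$ receives the same data in both problems, as do all other states. Moreover, each state $i\le k-l-1$ receives the same data as $n$. This proves the claim for $l+1$.

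The method thus returns the same control at $n$ in both problems. In at least one of them, this is not the cost-free loop. The policy then pays 1 at least once in every $k+1$ steps.

(b) Let $\alpha=1-1/H$. The states are $n$, $A_1,\dots,A_k$, and $B_1,\dots,B_k$, and there are two controls. Every transition leads to $n$ with probability $1-\alpha$. With the remaining probability, $A_i$ moves to $A_{\min\{i+1,k\}}$ and $B_i$ moves to $B_{\min\{i+1,k\}}$, while $n$ moves to $A_1$ under one control and to $B_1$ under the other. The cost is 1 at $B_k$ and 0 elsewhere. Then $\lambda^*=0$, and the parameters are $(H,0)$.

The induction of part (a) now gives $x^l(A_i)=x^l(B_i)$ for $i\le k-l$, and equality of the arrays in the two problems for $l\le k$. It does not involve the value of $x^0(n)$. In one of the problems, the returned policy therefore enters $B_1$. Its average cost is the stationary probability of $B_k$, which is $\alpha^k$.

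(c) The states are $1,\dots,k$ and three further states $s,q,n$, and the controls are $0,1,2$. State $n$ always leads to $s$. State $q$ has cost $R/(H-1)$ and leads to $n$ with probability $1/(H-1)$; otherwise the system stays at $q$. All other costs are 0.

At $s$ and at $1,\dots,k$, control 0 leads to $q$. Controls 1 and 2 lead from $i<k$ to $i+1$, and from $k$ to $q$. At $s$, one of them leads to $s$ and the other to state 1.

Here $\lambda^*=0$, and (2) is solved by the vector that is 0 at $s$ and $n$ and equals $R$ elsewhere. Using control 0 everywhere gives the parameters $(H,R)$. The induction of part (a) applies with $s$ in place of $n$ in (18). In one of the two problems, the returned policy thus leaves $s$. It then incurs expected cost $R$ between visits to $n$, and its mean return time is at most $k+H+1$. □

By (b) and (c), a local method that is $\epsilon$-optimal after $k$ iterations on all problems with parameters at most $(H,R)$ must have

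$$k\ge\max\left\{(H-1)\ln\frac1\epsilon,\ \frac R\epsilon-H-1\right\},$$

provided $H\ge2$ and $R\le H-1$. For $\epsilon\le1/2$, this is at least a constant multiple of (9).

By (a), a blind method needs $1/\epsilon-1$ iterations on problems that our method solves in $O(\log(1/\epsilon))$ iterations. These problems satisfy the original assumption of [Ber98]. As usual for bounds of this kind, the number of states in the examples grows with $k$.

## 5. Two extensions.

The usual reductions of the average cost problem to a discounted one use a horizon that grows like $1/\epsilon$ (see [ZuC25] and its references) or the horizon $\overline H$ [AkG13]. The argument of section 2 gives a reduction with horizon $O(H)$.

**PROPOSITION 5.** *Let Assumption 1 hold with $R=0$, and suppose that an upper bound on $H$ is known; denote it again by $H$. For $\epsilon\in(0,1)$, an $\epsilon$-optimal policy can be found by solving $O(\log(2H/\epsilon))$ discounted problems to sup-norm accuracy $\epsilon/16$, with at most one further evaluation of $T$ per problem. These problems have discount factor $1-1/(32H+1)$, one-stage costs of magnitude $O(H)$, and the original transition probabilities, except that $n$ may be made absorbing.*

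*Proof.* Let $t=32H$ and $\beta=t/(t+1)$. In place of the two kinds of runs, we solve

$$y(i)=\beta\big(T_i(y)-a\big)+(1-\beta)h(i)\quad(i\ne n),\qquad y(n)=0, \tag{19}$$

and

$$y=\beta T(y)+(1-\beta)h. \tag{20}$$

Both are Bellman equations of $\beta$-discounted problems, and their right-hand sides are monotone contractions in $y$.

Suppose that $w>\epsilon$, $a\le\lambda^*\le a+w$, and $h^*\le h\le h^*+cN$ with $c\ge w$. The mapping in (19) takes $h^*$ to a vector at least as large. By (13), it takes $h^*+\bar cN$ to a vector no larger, where

$$\bar c=w+\frac{(1-\beta)(c-w)}{1-\alpha\beta}=w+\frac{c-w}{33}.$$

The solution of (19) thus lies between $h^*$ and $h^*+\bar cN$. Replace $h$ by the approximate solution, raised by $\epsilon/16$ at all $i\ne n$. The bounds on $h$ then hold with $c$ replaced by $9w/8+c/33$.

Start with $a=0$, $w=1$, and $h(i)=H$ for $i\ne n$. Since $|h^*(i)|\le N(i)$, we can take $c=H+1$. After $O(\log 2H)$ uses of (19), we have $c\le4w$.

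Whenever $c\le4w$, one more use of (19) allows us to take $c=2w$. We then solve (20). Its exact solution lies between $h^*+t\lambda^*e$ and $h^*+(t\lambda^*+2wH)e$, as substitution of these two vectors shows. Hence

$$\operatorname{sp}\big(T(y)-y\big)=\frac{\operatorname{sp}(y-h)}t\le\frac{4wH}t=\frac w8.$$

For the approximate solution, this span is at most $w/8+\epsilon/4<w/2$.

By Odoni's bounds, both $\lambda^*$ and the average cost of a policy attaining the minimum in $T(y)$ lie between the extreme components of $T(y)-y$. We may therefore set $a$ to the smallest component and halve $w$, after which $c\le4w$ again. We stop when $w\le\epsilon$. Throughout, $|a|\le1$ and $|h(i)|=O(H^2)$, which gives the bound on the one-stage costs. □

Any discounted solver can be used here. Suppose that there are $Q$ state-control pairs and $Z$ nonzero transition probabilities. The randomized method of [JKS24] computes $\epsilon$-accurate discounted costs with high probability in time $Z+Q/(1-\beta)^2$, up to polylogarithmic factors. Under the hypotheses of Proposition 5, the average cost problem is thus solved in time $Z+QH^2$, up to such factors. The corresponding bounds in [AGQ19] are polynomial in $\overline H$.

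Our second extension gives up the certified lower bound $a$. In return, it compares directly with the average cost of any policy that returns to $n$ geometrically fast.

We drop Assumption 1, let the state space be finite or countable with a distinguished state $n$, and require of the costs only that $g\ge0$. As in Chen and Meyn [ChM99], we start from a Lyapunov function. Specifically, we are given a finite-valued $h^0\ge0$ and a scalar $B\ge1$ with

$$h^0(n)=0,\qquad T_i(h^0)\le h^0(i)\quad(i\ne n),\qquad T_n(h^0)\le B. \tag{21}$$

Runs are of Jacobi type or, for a finite state space, of Gauss–Seidel type with a fixed order. A policy is *greedy* for $h$ if it attains the minimum in $T(h)$.

Given $\epsilon\in(0,1)$, we perform the following search for $t=1,2,4,\dots$. Start with $h=h^0$, $a=0$, $b=B$, and $\nu$ greedy for $h^0$. While $w=b-a>\epsilon$, repeat these steps.

1. Set $h:=S_a^t(h)$, and compute $y=S^t_\lambda(h)$ with $\lambda=(a+b)/2$.
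2. If $T_n(y)\le\lambda$, set $b:=b-w/4$ and let $\nu$ be greedy for $y$. Otherwise set $a:=a+w/4$.

We retain the policy $\nu$ with the least $b$ found in any search.

**PROPOSITION 6.** *In the setting of (21), let $\mu$ be a stationary policy with finite expected time and cost to reach $n$ from each state, including the return from $n$. Suppose that a finite-valued function $v\ge N_\mu+h^0$ and scalars $\rho\in(0,1)$ and $K\ge1$ satisfy*

$$\sum_{j\ne n}\theta_{ij}p_{ij}\big(\mu(i)\big)v(j)\le\rho v(i)\quad(i\ne n),\qquad\sum_{j\ne n}p_{nj}\big(\mu(n)\big)v(j)\le K, \tag{22}$$

*where $\theta_{ij}=\rho$ if the update of $i$ uses the new value of $j$, and $\theta_{ij}=1$ otherwise. Then the retained policy satisfies $J_\nu(i)\le\lambda_\mu+\epsilon$ for all $i$ after at most*

$$8\left\lceil\frac{\ln8K}{\ln(1/\rho)}\right\rceil\left\lceil\log_{4/3}\frac B\epsilon\right\rceil$$

*iterations.*

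*Proof.* The inequalities $T_i(h)\le h(i)+\lambda$, $i\ne n$, are preserved by an SSP iteration with parameter $\lambda$, by monotonicity. They are also preserved by an increase of $\lambda$. They hold for $h^0$ with $\lambda=0$, so a passed test implies $T(y)\le y+\lambda e$.

The vector $y$ is bounded below. This is clear for a finite state space, and a Jacobi iteration lowers the infimum by at most $B$. Summation along a trajectory therefore gives $J_\nu(i)\le\lambda$. The same argument applies to $h^0$ and $B$. Thus $J_\nu(i)\le b$ at all times.

By (22) and induction along the order of updates, for $c\ge0$ we have

$$h\le h_{\mu,\lambda}+cv\quad\Longrightarrow\quad S^t_\lambda(h)\le h_{\mu,\lambda}+\rho^tcv. \tag{23}$$

Consider the first search with $\rho^t\le1/(8K)$. We may assume that $\lambda_\mu<b$ throughout it, since otherwise we are done. Let $\psi=h_{\mu,\lambda_\mu}$. We claim that after any number of repetitions,

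$$a\le\lambda_\mu,\qquad h\le\psi+2wv.$$

This holds initially because $h^0-\psi\le h^0+\lambda_\mu N_\mu\le Bv$.

Suppose that it holds before a repetition. By (4), $\psi\le h_{\mu,a}\le\psi+wv$. Hence (23) shows that the new $h$ is at most $\psi+\frac32wv$, which is the required bound for the next width $3w/4$.

If $\lambda_\mu\le a+w/4$, then $w/4\le\lambda-\lambda_\mu\le w/2$, so the new $h$ is at most $h_{\mu,\lambda}+2wv$. From (5), (22), and (23),

$$T_n(y)-\lambda\le(\lambda_\mu-\lambda)\tau_\mu+2w\rho^tK\le0,$$

and the test is passed. Thus $a$ is raised only when $\lambda_\mu>a+w/4$, which proves the claim.

The search therefore ends with $b\le\lambda_\mu+\epsilon$. It and the earlier searches together use fewer than $4t\lceil\log_{4/3}(B/\epsilon)\rceil$ iterations, and $t<2\lceil\ln(8K)/\ln(1/\rho)\rceil$. □

For example, take a birth-death queue with unbounded buffer, and let the empty state be the reference state. Suppose that $\mu$ has uniformly negative drift and that its costs and $h^0$ grow polynomially. Then (22) holds with $v$ exponential in the queue length, even if other policies are unstable.

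Condition (22) also quantifies the benefit of Gauss–Seidel sweeps, for which it is weaker than for Jacobi iterations. If $\mu$ moves only to $n$ or to states updated earlier in the sweep, it holds with a constant $v$ and arbitrarily small $\rho$. Then $O(\log(B/\epsilon))$ sweeps suffice, however long the paths of $\mu$ are.

## 6. Conclusions.

The shortest path formulation of the average cost problem needs neither a stepsize nor recurrence under all policies. When its parameter approaches $\lambda^*$ from below, the speed of value iteration is governed by a single policy. Among the Jacobi-type methods of section 4, this speed is optimal in the stated range of parameters, and it can be exponentially greater than that of any method with no special update at the reference state.

The geometric bound requires a reference state that is recurrent under an optimal policy. We do not know how to select a good one at substantially less cost than trying all states. We have not optimized the constants or tested the method numerically.

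## REFERENCES

[AGQ19] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, *Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration*, in Proc. IEEE Conference on Decision and Control, 2019; arXiv:1909.06185.

[AkG13] M. Akian and S. Gaubert, *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial*, arXiv:1310.4953, 2013.

[Ang80] D. Angluin, *Local and global properties in networks of processors*, in Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 82–93.

[Ber98] D. P. Bertsekas, *A new value iteration method for the average cost dynamic programming problem*, SIAM J. Control Optim., 36 (1998), pp. 742–759.

[BeT89] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, Englewood Cliffs, NJ, 1989.

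[BeT91] D. P. Bertsekas and J. N. Tsitsiklis, *An analysis of stochastic shortest path problems*, Math. Oper. Res., 16 (1991), pp. 580–595.

[Bon07] B. Bonet, *On the speed of convergence of value iteration on stochastic shortest-path problems*, Math. Oper. Res., 32 (2007), pp. 365–373.

[ChM99] R.-R. Chen and S. Meyn, *Value iteration and optimization of multiclass queueing networks*, Queueing Systems, 32 (1999), pp. 65–97.

[GaG04] S. Gaubert and J. Gunawardena, *The Perron–Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc., 356 (2004), pp. 4931–4950.

[JKS24] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, *Truncated variance reduced value iteration*, in Advances in Neural Information Processing Systems 37, 2024.

[LeR25] J. Lee and E. K. Ryu, *Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes*, in Proc. International Conference on Learning Representations, 2025.

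[Odo69] A. R. Odoni, *On finding the maximal gain for Markov decision processes*, Oper. Res., 17 (1969), pp. 857–860.

[Put94] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, New York, 1994.

[ScF79] P. J. Schweitzer and A. Federgruen, *Geometric convergence of value-iteration in multichain Markov decision problems*, Adv. Appl. Probab., 11 (1979), pp. 188–217.

[Sch71] P. J. Schweitzer, *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl., 34 (1971), pp. 495–501.

[Tse90] P. Tseng, *Solving H-horizon, stationary Markov decision problems in time proportional to* $\log(H)$, Oper. Res. Lett., 9 (1990), pp. 287–297.

[Whi63] D. J. White, *Dynamic programming, Markov chains, and the method of successive approximations*, J. Math. Anal. Appl., 6 (1963), pp. 373–376.

[ZuC25] M. Zurek and Y. Chen, *Faster fixed-point methods for multichain MDPs*, arXiv:2506.20910, 2025.

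[ZuC26] M. Zurek and Y. Chen, *Optimal model-free learning in average-reward MDPs via Bellman sharpness*, arXiv:2612.02786, 2026.
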